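# The Exact Worst-Case Error of One-vs.-All Subproblems under Arbitrary Bounded-Rank Graph Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-class problem on a graph can be solved directly, by comparing linear scores of a low-rank vertex embedding, or it can be reduced to binary problems. We determine how hard the one-vs.-all problems can be when the reduction may use any embedding of bounded rank. Fix $D$ and $\varepsilon>0$, and take a sufficiently large four-dimensional grid. For every embedding of its vertices in $\mathbb R^D$, there are a three-class labeling and a vertex distribution with two properties. The direct model, with biases, is exact on the rank-4 Laplacian embedding. Yet every linear classifier on the given embedding has error at least $1/4-\varepsilon$ on one of the one-vs.-all problems. The constant $1/4$ is optimal. For $K$ classes, on a grid of dimension $K+1$, we find the exact constant, and we show that $b$ binary outputs can be forced to multi-class accuracy at most $(2b+1)/K+\varepsilon$ under any decoder. The one-vs.-all bound also holds for random Borel feature maps on Euclidean space, with the problem fixed before the features are drawn. The proof is Ramsey-theoretic and gives no practical bound on the size of the grid.

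## I. INTRODUCTION

Vertex classification in social, biological and citation networks usually involves more than two classes. A scalable approach represents each vertex by a few Laplacian eigenvectors and learns linear functions of this representation. One may then train binary classifiers and combine them through an output code [8], [11], or train a single model that predicts the class with the largest score. Yang et al. [18] develop the second approach for selective sampling and argue that one-vs.-all is inadequate for this purpose. This raises a basic question. Is the weakness inherent in the reduction, or would a better embedding remove it?

Earlier work leaves this question open for three reasons.

First, most comparisons fix the features. Daniely et al. [7] compare reductions and direct models in a common feature space. Minsky and Papert [16] and Sherstov [17] show that an intersection of two halfspaces, which is one class of a three-class model, requires polynomials of unbounded degree. Neither result excludes features designed for the given vertex set.

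Second, the lower bounds for arbitrary features concern exact representation in growing dimension. Bun, Mande and Thaler [5] proved a quasipolynomial sign-rank bound for intersections of two halfspaces. Bun and Juvekar [4] recently went further and showed that the communication class UPP is not closed under intersection. Such bounds allow a classifier that is wrong on a single point. In fixed dimension, the standard methods give only constant bounds even for exact representation [12].

Third, few tools are available once errors are allowed. The relevant notions are probabilistic dimension complexity [14] and approximate sign-rank [3], [6]. To our knowledge, the lower bounds for explicit classes at constant error need either large VC dimension or the absence of large monochromatic rectangles. Linear models in fixed dimension have neither property [1].

We answer the question with a sharp constant. For three classes, no embedding of bounded rank guarantees one-vs.-all error below $1/4$, while quadratic features always guarantee $1/4$. Consequently, intersections of two halfspaces on finite subsets of $\mathbb R^4$ have unbounded approximate sign-rank at every error level below $1/4$, and bounded approximate sign-rank at level $1/4$. We obtain the corresponding exact threshold for every Boolean combination of halfspaces.

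These results follow from one structural theorem. For every embedding there is a test set, made of small cubes of points, on most of which any given linear classifier computes a parity. For polynomial features, this obstruction is related to the fan criteria of real algebraic geometry [2]. Our task is to force it on arbitrary features of a finite set, which have no continuity and no bound on their magnitudes. We use simplicial partitions [15] and the multidimensional Szemerédi theorem [10] to extract a functional equation. We solve it by the classical differencing method of Fréchet [9] and of the Darmois–Skitovich theorem [13].

Section II states the main results. Section III proves the parity theorem, and Section IV applies it to reductions. Section V gives a consequence for selective sampling, and Section VI concludes.

## II. GRAPH CLASSIFICATION

We first fix notation and describe the direct model. We then state the main results.

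### A. Notation

We write $[k]=\{1,\dots,k\}$ and set $\operatorname{sgn}0=-1$. An *embedding of rank $D$* of a set $V$ is an arbitrary map $\phi:V\to\mathbb R^D$. A *linear classifier on $\phi$* is a function
$$v\mapsto\operatorname{sgn}(\langle\psi,\phi(v)\rangle+\psi_0).$$
A *parity* on $\{\pm1\}^q$ is a function $\sigma\mapsto\pm\prod_{a\in I}\sigma_a$, where $I\subseteq[q]$ may be empty.

### B. The Low-rank Direct Model

Consider the grid graph on $V=[N]^d$, with unit-weight edges between nearest neighbors. The smallest positive eigenvalue of its Laplacian has multiplicity $d$. Up to an invertible linear map, the resulting rank-$d$ embedding is
$$\mathbf m_v=\Big(\cos\frac{\pi(v_j-1/2)}{N}\Big)_{j\in[d]}. \tag{1}$$

**Definition 1.** *A labeling $y:V\to[K]$ is* direct *if there are affine functions $s_1,\dots,s_K$ on $\mathbb R^d$ such that, for every $v$, the label $y(v)$ is the unique maximizer of $s_a(\mathbf m_v)$.*

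This is the low-rank model of [18] with bias terms.

### C. Main Results

For $K\ge3$, let
$$e_K=\frac{2^{K-2}-1}{3\cdot2^{K-2}-2}.$$
Thus $e_3=1/4$, $e_4=3/10$, and $e_K\to1/3$.

**Theorem 1.** *Let $K\ge3$, $D\ge1$ and $\varepsilon>0$, and let $N\ge N_0(K,D,\varepsilon)$. For every rank-$D$ embedding $\phi$ of the grid $[N]^{K+1}$, there are a direct labeling $y$ and vertex distributions $\mu,\mu'$ such that:*

*(a) Under $\mu$, every linear classifier on $\phi$ has error at least $e_K-\varepsilon$ in separating class $K$ from the rest.*

*(b) Under $\mu'$, every linear classifier on $\phi$ has error at least $\frac12-\frac1K-\varepsilon$ in separating the odd classes from the even classes.*

*(c) Under $\mu'$, for every $b$, every function of the binary outputs of $b$ linear classifiers on $\phi$ equals $y$ with probability at most $\frac{2b+1}{K}+\varepsilon$.*

*Conversely, take any direct labeling and any distribution, in any dimension. Polynomials of degree at most $K-1$ in $\mathbf m_v$ attain error at most $e_K$ on each one-vs.-all problem, and at most $\frac12-\frac1{2K}$ on each two-way split of the classes.*

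**Remark 2.** The embedding may depend on the whole graph, and the classifiers may be chosen with full knowledge of the labeling and the distribution. The bounds therefore apply to every training method. The labeling and the distributions depend on $\phi$. For Borel features on Euclidean space, the next theorem allows the features to be drawn after the problem is fixed.

**Theorem 3.** *Let $K\ge3$ and $\varepsilon>0$. Let $\phi:\mathbb R^{K+1}\to\mathbb R^D$ be a random map, jointly Borel in the point and the random seed. There are a finitely supported distribution and $K$ affine scores with a unique maximizer on its support, neither depending on the seed, with the following property. The best linear classifier on $\phi$ for class $K$ against the rest has expected error at least $e_K-\varepsilon$.*

## III. THE PARITY THEOREM

We begin by constructing the test set. Next we show that any family of counterexamples contains a sequence with uniform limiting behavior. Finally, we show that the limits of this sequence are polynomials.

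### A. Problem Setting

Fix $q,D\ge1$ and $\varepsilon\in(0,1)$. In this section every embedding has last coordinate 1. This absorbs the bias at the cost of one dimension.

We use two published results.

**Partition theorem** [15]. Let $r\ge2$ and $2\le s<k$. Any $k$ points of $\mathbb R^r$ can be split into parts of size in $[s,2s)$, each contained in a relatively open simplex, so that every hyperplane crosses $O_r((k/s)^{1-1/r})$ of the simplices. To *cross* means to meet without containing.

**Multidimensional Szemerédi theorem** [10]. Let $F\subset\mathbb Q^r$ be finite and let $\delta>0$. There is $w$ such that, in any integer box with at least $w$ points on each side, every subset of density at least $\delta$ contains a set $z+\tau F$ with $z\in\mathbb Q^r$ and rational $\tau>0$.

This form follows from the version for integer cubes by clearing denominators and covering the box with cubes. It includes Szemerédi's theorem. It also implies *Gallai's theorem*: given $F$ and a number of colors, there is a finite list of copies $z+\tau F$ of which one is monochromatic in every coloring of $\mathbb Q^r$.

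The first lemma says that, on most of a finite set, the magnitude of a linear function follows one of boundedly many profiles.

**Lemma 1.** *For every $\varepsilon_1>0$ there are $M,C\ge1$, depending only on $D$ and $\varepsilon_1$, such that the following holds. For any $v_1,\dots,v_k\in\mathbb R^D$ there are a partition $\Pi$ of $[k]$ into at most $M$ groups and positive rational weights $g_m(i)$, $m\in[M]$, with this property. If $\langle\psi,v_i\rangle\ne0$ for all $i$, then, apart from groups of total size at most $\varepsilon_1k$, each group $A$ has an index $m$ and a number $\beta>0$ with*
$$\beta g_m(i)\le|\langle\psi,v_i\rangle|\le C\beta g_m(i)\qquad(i\in A). \tag{2}$$

*Proof.* For bounded $k$, use singleton groups. Otherwise apply the partition theorem to the distinct points $(v_i,i)\in\mathbb R^{D+1}$, with $k/s$ approximately a large constant. There are boundedly many parts, and the parts whose simplices are crossed by any one hyperplane have total size at most $\varepsilon_1k/2$.

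If a simplex is unbounded, intersect it with a large open cube. Each part now lies in a relatively open polytope with vertices $z_m$, whose number is at most some $V_0=V_0(D)$. Write
$$(v_i,i)=\sum_m\lambda_m(i)z_m,\qquad \lambda_m(i)>0.$$
If the hyperplane orthogonal to $(\psi,0)$ does not cross this polytope, then it misses it. In that case
$$|\langle\psi,v_i\rangle|=\sum_m\beta_m\lambda_m(i),\qquad\beta_m=|\langle(\psi,0),z_m\rangle|.$$

For each pair $m<m'$, sort the part by $\lambda_m/\lambda_{m'}$ and cut it into $T=\lceil2V_0^2/\varepsilon_1\rceil$ nearly equal runs. For large $k$, each run holds at most a fraction $2/T$ of the part. Let the groups be the cells of the common refinement.

For a given $\psi$ and a given pair, at most one run contains both positive and negative values of $\beta_m\lambda_m-\beta_{m'}\lambda_{m'}$. These runs have total size at most $\varepsilon_1k/2$. On every remaining group in an uncrossed part, a single term $\beta_m\lambda_m$ is largest throughout. Round $\lambda_m$ down to a rational $g_m$ within a factor of two, and set unused weights to 1. Then (2) holds with $C=2V_0$. □

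**Constants.** We choose the following in order.

- Put $B=2D+1$, $L=(2D)!$ and $\eta=(6B^3)^{-q}/B$.
- Choose an integer $\nu\ge1$ with $(1-L^{-q})^\nu\le\varepsilon/3$.
- Put $\varepsilon'=\varepsilon/(3L^{q\nu})$ and $\varepsilon_1=\varepsilon'\eta/4$, and take $M,C$ from Lemma 1.
- Choose $k$ so that $\varepsilon'k\ge4M^3$ and every subset of $[k]$ of size at least $\varepsilon'k/(4M^2)$ contains a $B$-term arithmetic progression.
- Choose an integer $S\ge3D^{2q}(2q\log_2D+1)/\varepsilon$.

**Geometry.** Let $P=[k]\times\mathbb Q^q$. A point $(i,t)$ lies in *column* $i$ and has *offset* $t$. A *curve* is a map
$$\ell(i)=\alpha_0+\alpha_1i+\alpha_2i^2,\qquad\alpha_0,\alpha_1,\alpha_2\in\mathbb Q^q.$$
Its points are $(i,\ell(i))$. We identify the set of curves with $\mathbb Q^{3q}$. Any two points in different columns lie on a common curve.

A *zoom* $h=(\ell_0,\tau)$ consists of a curve and a rational $\tau>0$. It acts on points and curves by
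$$h(i,t)=(i,\ell_0(i)+\tau t),\qquad h\ell=\ell_0+\tau\ell.$$
Zooms form a countable group.

For $i\in[k]$, $r\in\{0,\dots,L^\nu-1\}^q$ and $u\in[S]^q$, the *cube* $(i,r,u)$ consists of the points
$$x_\sigma=\big(i,\ r+L^\nu(\sigma_12^{u_1},\dots,\sigma_q2^{u_q})\big),\qquad\sigma\in\{\pm1\}^q. \tag{3}$$
The offset of $x_\sigma$ has sign pattern $\sigma$. The cubes are disjoint, and their union is the test set $X$.

**Definition 2.** *An embedding $\phi:P\to\mathbb R^D$ is* parity-like *if, for every $\psi$, the function $\sigma\mapsto\operatorname{sgn}\langle\psi,\phi(x_\sigma)\rangle$ is a parity on at least a fraction $1-\varepsilon$ of the cubes.*

**Theorem 4.** *(a) There is a finite set $H^*$ of zooms such that, for every embedding $\phi:P\to\mathbb R^D$, some $h\in H^*$ makes $\phi\circ h$ parity-like.*

*(b) Let $\phi:[k]\times\mathbb R^q\to\mathbb R^D$ be a Borel embedding. Let $h=(\ell_0,\tau)$, where the coefficients of $\ell_0$ are real and uniform in $[0,1]^{3q}$. Then $\phi\circ h$ is parity-like with probability tending to 1 as $\tau\to0$.*

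### B. Stable Sequences

A *score* of $\phi$ is a function $f=\langle\psi,\phi\rangle$ that vanishes nowhere on $P$. Given positive functions $G_1,\dots,G_M$ on $P$, a group $A$ of columns is *aligned along $\ell$* if some $m$ and $\beta>0$ satisfy
$$\beta G_m\le|f|\le C^2\beta G_m\quad\text{at all points }(i,\ell(i)),\ i\in A. \tag{4}$$
The weights in Lemma 1 may change from one curve to another. In contrast, $G_m$ depends only on the point.

**Definition 3.** *A sequence of embeddings $\phi_n$ is* stable *if there are a partition $\Pi$ of $[k]$ into at most $M$ groups, positive functions $G^n_1,\dots,G^n_M$ on $P$, and an integer $w\ge1$ with the following properties.*

*(S1) Let $h$ be a zoom and $\mathcal B$ an integer box of curves with at least $w$ points on each side. For all large $n$ and every score of $\phi_n$, the total size of the groups not aligned along $\ell$, averaged over $\ell\in h\mathcal B$, is at most $2\varepsilon_1k$.*

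*(S2) For every $m$ and every set $J$ of $D+1$ columns, there is $c\in\mathbb R^J$ with $\|c\|_\infty=1$ such that every curve $\ell$ admits vectors $c^n\to c$ with*
$$\sum_{j\in J}c^n_j\,\frac{\phi_n(j,\ell(j))}{G^n_m(j,\ell(j))}=0.$$

*(S3) For all $m,m'$ and all columns $i\ne j$, the ratio*
$$\frac{(G^n_m/G^n_{m'})(i,\ell(i))}{(G^n_m/G^n_{m'})(j,\ell(j))}$$
*converges in $[0,\infty]$ to a limit independent of $\ell$.*

Stability is preserved by taking subsequences and by composing with a fixed zoom.

**Lemma 2.** *Let $\mathcal P$ be a set of embeddings. Suppose that for every finite set $H$ of zooms, some $\phi$ satisfies $\phi\circ h\in\mathcal P$ for all $h\in H$. Then $\mathcal P$ contains a stable sequence.*

*Proof.* Let $\Pi$ be a partition into at most $M$ groups and let $\mathcal R\subseteq\Pi\times[M]$. Let $H$ and $F$ be finite sets of zooms and curves. A *$(\Pi,\mathcal R)$-system on $(H,F)$* consists of an embedding $\phi$, positive functions $G_m$ on $P$, and weights $g^\ell_m(i)$ for $\ell\in F$, such that:

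1. $\phi\circ h\in\mathcal P$ for every $h\in H$.
2. For every $\ell\in F$, the pair $(\Pi,g^\ell)$ satisfies Lemma 1 for the vectors $\phi(i,\ell(i))$.
3. For every $(A,m)\in\mathcal R$ and $\ell\in F$, some $\beta>0$ satisfies $\beta g^\ell_m(i)\le G_m(i,\ell(i))\le C\beta g^\ell_m(i)$ for all $i\in A$.

Composition with a zoom $h$ *pulls back* a system on $(hH,hF)$ to a system on $(H,F)$. Call $(\Pi,\mathcal R)$ *attainable* if it has a system on every finite $(H,F)$.

*Step 1: a maximal attainable pair.* Given $(H,F)$, Gallai's theorem provides a finite set $Z$ of zooms such that every coloring of curves by partitions has a monochromatic $hF$ with $h\in Z$. Choose $\phi$ satisfying condition 1 on $ZH$. Color each curve by a partition from Lemma 1, and pull back. This gives a $(\Pi,\emptyset)$-system on $(H,F)$ for some $\Pi$.

Hence some $(\Pi,\emptyset)$ is attainable. Otherwise, each of the finitely many partitions would fail on some $(H,F)$, and all would fail on the union of these sets. Fix such a $\Pi$, and choose $\mathcal R$ maximal with $(\Pi,\mathcal R)$ attainable.

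For each pair $\rho\notin\mathcal R$, fix $(H_\rho,F_\rho)$ on which no $(\Pi,\mathcal R\cup\{\rho\})$-system exists. Choose $w$ from the multidimensional Szemerédi theorem, valid for all the patterns $F_\rho$ at density $\varepsilon_1/M$.

*Step 2: properties (S2) and (S3).* Let finite sets $H_n$ and $F_n$ increase to all zooms and all curves, with the identity in $H_1$. In any system, attach to each curve a record consisting of:

- a linear dependence of maximum norm 1 as in (S2), for each $m$ and $J$;
- all the ratios in (S3).

The dependences exist because $|J|=D+1$. Records lie in a fixed compact metric space. Partition this space into finitely many sets of diameter at most $1/n$, and use them as colors.

Take $Z$ from Gallai's theorem for $F_n$ and this number of colors. Choose a $(\Pi,\mathcal R)$-system on $(ZH_n,ZF_n)$, and pull it back along a monochromatic copy of $F_n$. We obtain a system on $(H_n,F_n)$ whose records on $F_n$ differ by at most $1/n$. Its embedding $\phi_n$ lies in $\mathcal P$. Along a subsequence, the records of all curves converge to one limit. This gives (S2) and (S3).

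*Step 3: property (S1).* Fix $h$ and $\mathcal B$. For each $\rho\notin\mathcal R$ and each subset of $h\mathcal B$ of density at least $\varepsilon_1/M$, fix a zoom $h'$ that maps $F_\rho$ into that subset. Take $n$ so large that $F_n\supseteq h\mathcal B$ and $H_n$ contains all of the finitely many sets $h'H_\rho$.

Let $f$ be a score of $\phi_n$. Say that $\ell$ *uses* $(A,m)$ if (2) holds for $f$ along $\ell$ on $A$, with weights $g^\ell_m$.

Suppose that $\rho=(A,m)\notin\mathcal R$ is used by at least a fraction $\varepsilon_1/M$ of $h\mathcal B$. Then it is used by every curve in one of the sets $h'F_\rho$. Redefine $G_m$ to be $|f|$ on the columns of $A$. This leaves condition 3 unchanged for the other pairs and gives a $(\Pi,\mathcal R\cup\{\rho\})$-system on $(h'H_\rho,h'F_\rho)$. Its pullback contradicts the choice of $(H_\rho,F_\rho)$.

If $\ell$ uses $(A,m)\in\mathcal R$, then (2) and condition 3 imply (4). The average total size of the unaligned groups is therefore at most
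$$\varepsilon_1k+M\cdot\frac{\varepsilon_1}{M}\,k=2\varepsilon_1k.\qquad\square$$

### C. Polynomial Limits

**Lemma 3.** *Let $(\phi_n)$ be stable, let $f_n$ be a score of $\phi_n$, and let $W\subset\mathbb Z^q$ be finite. Along a subsequence, all but at most $\varepsilon'k$ columns $i$ have the following property. There are a coset $Y$ of $L\mathbb Z^q$ in $\mathbb Z^q$ and a nonzero polynomial $p$ of degree less than $D$ such that*
$$\operatorname{sgn}f_n(i,t)=\operatorname{sgn}p(t)\quad\text{for all }t\in W\cap Y\text{ with }p(t)\ne0.$$

*Proof.* Pass to a subsequence on which the signs on $[k]\times W$ are constant. Call a column *bad* if it lacks the stated property. Suppose that more than $\varepsilon'k$ columns are bad.

Put $\Delta=2k^2w$. Choose a multiple $R$ of $4B^3$ such that $R\ge4B^2(\Delta+DLB)$ and $W\subseteq[-R,R]^q$. Let
$$R'=R+\frac R{2B^2},\qquad Q=[-R,R]^q\cap\mathbb Z^q,\qquad Q'=[-R',R']^q\cap\mathbb Z^q.$$
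Let $\mathcal B$ consist of the integer curves with $\|\alpha_0\|_\infty\le R+\Delta$ and $\|\alpha_1\|_\infty,\|\alpha_2\|_\infty\le w$. These curves have all their offsets in $Q'$. Each point $(i,t)$ with $t\in Q$ lies on a fraction
$$(2R+2\Delta+1)^{-q}\ge(3R)^{-q} \tag{5}$$
of them.

*Step 1: choosing a group.* Whenever a group is aligned along $\ell\in\mathcal B$, fix a witness $(m,\beta)$ for (4). Along a subsequence, the aligned pairs and their indices $m$ do not depend on $n$.

By (S1), the groups that are unaligned on more than a fraction $\eta$ of $\mathcal B$ have total size at most $2\varepsilon_1k/\eta=\varepsilon'k/2$. So some group $A$ is aligned on at least a fraction $1-\eta$ of $\mathcal B$ and contains at least $\varepsilon'k/(2M)$ bad columns.

Let $n_0=\lceil\eta|\mathcal B|/M\rceil$. Call $m$ *frequent* if it is the witness index for $A$ on at least $n_0$ curves. At least one index is frequent. For such an index, let $\theta^n_m$ be the $n_0$-th largest of the corresponding numbers $\beta$, and put $U^n_m=\theta^n_mG^n_m$. From now on, indices range over the frequent ones.

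Each index contributes fewer than $n_0$ curves that are infrequent or above the threshold. Thus, outside an exceptional set of at most $2\eta|\mathcal B|$ curves,
$$|f_n|\le C^2\max_mU^n_m\quad\text{along }\ell\text{ on }A. \tag{6}$$
Also, each $m$ has a curve $\ell_m\in\mathcal B$ with
$$|f_n|\ge U^n_m\quad\text{along }\ell_m\text{ on }A. \tag{7}$$
Pass to a subsequence on which the exceptional set and the curves $\ell_m$ are fixed, and all ratios $U^n_m/U^n_{m'}$ and $f_n/U^n_m$ converge in the extended reals on $A\times Q'$.

*Step 2: choosing one normalization.* A column *straddles* $(m,m')$ if $\lim U^n_m/U^n_{m'}$ is infinite at one of its offsets in $Q'$ and finite at another. Two columns cannot straddle the same pair. Indeed, joining the infinite point of either column to the finite point of the other would give the two different limits $\infty$ and $0$ in (S3).

Discard the at most $M^2$ straddling columns. Each remaining column has a *leading* index $m$, meaning that $\lim U^n_{m'}/U^n_m$ is finite on $Q'$ for every $m'$. To find it, fix one offset and take an index that maximizes $U^n_m$ there for infinitely many $n$.

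At least $\varepsilon'k/(4M^2)$ bad columns share a leading index $m$. They contain an arithmetic progression $i_0,\dots,i_{B-1}$. For $t\in Q'$, define
$$y_s(t)=\lim_n\frac{f_n(i_s,t)}{U^n_m(i_s,t)}\in[-\infty,\infty].$$
By (5) and (6), each $y_s$ is infinite at no more than $2\eta(3R)^q$ points of $Q$. By (7), each $y_s$ is nonzero somewhere on $Q'$.

We now write curves as functions of $s$. Since $s$ is a rational affine function of the column, every quadratic in $s$ with coefficients in $\mathbb Z^q$ is a curve. For any $D+1$ values of $s$, property (S2) gives an exact linear relation among the values of $f_n/U^n_m$ along each curve. Its coefficients converge to a vector $c$ that does not depend on the curve.

*Step 3: making the limits finite.* Given $s_0$ and $t\in Q'$, let $v$ be $t/B^2$ rounded toward zero in each coordinate, and put
$$\ell_t(s)=t-(s-s_0)^2v.$$
This curve has offset $t$ at $s_0$ and bends inward elsewhere. For every other $s\in\{0,\dots,B-1\}$,
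$$\|\ell_t(s)\|_\infty\le(1-B^{-2})R'+1\le R-\frac R{4B^2}. \tag{8}$$

Take any $D+1$ values of $s$, and choose $s_0$ among them with $|c_{s_0}|=1$. Fix $t\in Q'$, and consider the curves
$$\ell_t(s)+(s-s_0)z,\qquad z\in\mathbb Z^q,\quad\|z\|_\infty\le\frac R{4B^3}.$$
There are at least $(R/(2B^3))^q$ of them. In each of the other $D$ columns, their offsets are distinct and lie in $Q$ by (8). Since
$$2D\eta(3R)^q<\Big(\frac R{2B^3}\Big)^q,$$
one of these curves meets only finite values in those $D$ columns. The linear relation then shows that $y_{s_0}(t)$ is finite.

Thus any $D+1$ of the functions $y_s$ include one that is finite on all of $Q'$. As $B=2D+1$, at least $D+1$ of them have this property. For a set $J$ of $D+1$ such indices, taking limits gives
$$\sum_{s\in J}c_s\,y_s(\ell(s))=0\quad\text{whenever }\ell(s)\in Q'\text{ for all }s\in J. \tag{9}$$

*Step 4: solving the equation.* Write $J=\{s_0,\dots,s_D\}$ with $c_{s_0}\ne0$. Let $\mathbf e_1,\dots,\mathbf e_D$ be coordinate vectors of $\mathbb Z^q$, with repetitions allowed. Define
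$$\delta_j(s)=L\,\frac{s-s_j}{s_0-s_j}\,\mathbf e_j.$$
These curves have integer coefficients in $s$. They satisfy $\delta_j(s_j)=0$, $\delta_j(s_0)=L\mathbf e_j$ and $\|\delta_j(s)\|_\infty\le LB$.

Apply (9) to $\ell_t+\sum_{j\in I}\delta_j$, multiply by $(-1)^{|I|}$, and sum over $I\subseteq[D]$. By (8) and the choice of $R$, the offsets at $s_1,\dots,s_D$ lie in $Q$. The terms at $s_j$ cancel in pairs because $\delta_j(s_j)=0$. Hence
$$\sum_{I\subseteq[D]}(-1)^{|I|}\,y_{s_0}\Big(t+L\sum_{j\in I}\mathbf e_j\Big)=0$$
whenever the displayed arguments lie in $Q'$.

For each coset $Y$ of $L\mathbb Z^q$, all differences of order $D$ therefore vanish on the rectangular grid $Y\cap Q'$. By Newton's interpolation formula, $y_{s_0}$ agrees there with a polynomial $p$ of degree less than $D$. Since $y_{s_0}$ is not identically zero, $p\ne0$ for some coset. At the points of that coset in $W$ where $p(t)\ne0$, the sign of $f_n(i_{s_0},t)$ is the sign of $p(t)$. So column $i_{s_0}$ is not bad, a contradiction. □

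**Lemma 4.** *If $(\phi_n)$ is stable, then $\phi_n$ is parity-like for all large $n$.*

*Proof.* Suppose not. Along a subsequence, choose $f_n=\langle\psi_n,\phi_n\rangle$ that fails to give a parity on more than a fraction $\varepsilon$ of the cubes. Lower its bias by a small generic amount. This makes $f_n$ a score and preserves its signs on $X$.

For each $0\le j<\nu$ and each residue $r$ modulo $L^j\mathbb Z^q$, apply Lemma 3 after the zoom $t\mapsto r+L^jt$. Take $W$ to be the set of integer offsets mapped to offsets of $X$. There are at most $L^{q\nu}$ applications, so at most $\varepsilon k/3$ columns are excluded in total.

Fix any other column. Every coset of $L^j\mathbb Z^q$ with $j<\nu$ splits into $L^q$ cosets of $L^{j+1}\mathbb Z^q$. On at least one of them, the signs follow a nonzero polynomial as in Lemma 3. Reveal the base-$L$ digits of a uniform residue $r$ modulo $L^\nu\mathbb Z^q$ one level at a time. The probability that $r$ never enters such a coset is at most $(1-L^{-q})^\nu\le\varepsilon/3$.

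Suppose that it enters one, with polynomial $p$. Then $p(r+L^\nu z)$ is a nonzero polynomial in $z$ with at most $D^q$ monomials. Evaluate it at $z_a=\sigma_a2^{u_a}$.

For two distinct monomials with nonzero coefficients, the base-2 logarithm of the ratio of their absolute values is affine in $u$, with a nonzero integer slope in some coordinate. It lies in $[-q\log_2D,\,q\log_2D]$ for at most a fraction $(2q\log_2D+1)/S$ of all $u$. By the choice of $S$, outside a fraction $\varepsilon/3$ of all $u$, one monomial exceeds the sum of all the others in absolute value. The sign on that cube is then a parity.

The three exceptional fractions sum to at most $\varepsilon$, a contradiction. □

### D. Proof of Theorem 4

For (a), suppose that no finite set of zooms works. Then the embeddings that are not parity-like satisfy the hypothesis of Lemma 2. They contain a stable sequence, which contradicts Lemma 4.

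For (b), enumerate the countably many pairs $(\Pi,g)$ of a partition and rational weights. Attach to each real curve $\ell$ a record consisting of:

- the first pair that satisfies Lemma 1 for the vectors $\phi(i,\ell(i))$;
- for each set of $D+1$ of these vectors, their lexicographically least dependence of maximum norm 1.

Each defining condition is semialgebraic in the vectors, so the record is Borel in $\ell$. Give its first component the discrete topology.

Translation is continuous in measure. Hence, for each fixed $\ell$, the record at $\ell_0+\tau\ell$ converges in probability to the record at $\ell_0$. Every sequence $\tau_n\to0$ therefore has a subsequence along which, almost surely, this convergence holds for all rational curves.

For such an $\ell_0$, let $(\Pi,g)$ be its recorded pair. Put $\phi_n=\phi\circ(\ell_0,\tau_n)$ and $G^n_m(i,t)=g_m(i)$. Property (S1) holds because any finitely many curves eventually have the same recorded pair. Property (S2) follows by multiplying the recorded dependences by $g_m$ and normalizing. Property (S3) is immediate.

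By Lemma 4, $\phi_n$ is eventually parity-like, almost surely. Since the original sequence $\tau_n$ was arbitrary, the probability tends to 1. □

## IV. REDUCTIONS TO BINARY CLASSIFICATION

We first treat an arbitrary Boolean combination of halfspaces. We then specialize to multi-class models.

### A. Boolean Rules

For $g:\{\pm1\}^q\to\{\pm1\}$, define
$$e(g)=\max_\pi\ \min_\chi\ \Pr_{\sigma\sim\pi}[\chi(\sigma)\ne g(\sigma)],$$
where $\pi$ ranges over distributions on $\{\pm1\}^q$ and $\chi$ over parities.

**Theorem 5.** *For every $g$, $D$ and $\varepsilon>0$ there is a finite set $V\subset\mathbb R^{q+2}$ with the following property. For every rank-$D$ embedding of $V$, there are affine functions $\lambda_1,\dots,\lambda_q$ and a distribution on $V$ avoiding their zero sets, under which every linear classifier disagrees with*
$$g(\operatorname{sgn}\lambda_1,\dots,\operatorname{sgn}\lambda_q)$$
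*with probability at least $e(g)-\varepsilon$.*

*Conversely, in every dimension and under every distribution avoiding the zero sets, some polynomial of degree at most $q$ has error at most $e(g)$.*

*Proof.* Append a constant coordinate to the embedding and use Theorem 4(a) in rank $D+1$. Identify $(i,t)$ with $(i,i^2,t)\in\mathbb R^{q+2}$, and let $V=\bigcup_{h\in H^*}hX$.

Extend a given embedding arbitrarily from $V$ to $P$, and choose $h=(\ell_0,\tau)$ as in that theorem. The functions
$$\lambda_a=t_a-\ell_0(i)_a$$
are affine in $(i,i^2,t)$, and their sign pattern at $hx_\sigma$ is $\sigma$.

Draw a uniform cube, draw $\sigma$ from an optimal $\pi$, and output $hx_\sigma$. Every linear classifier is a parity on at least a fraction $1-\varepsilon$ of the cubes. Its error is therefore at least $(1-\varepsilon)e(g)$.

For the converse, the distribution induces some $\pi$ on sign patterns. The best parity for $\pi$ is the sign of a polynomial $\pm\prod_{a\in I}\lambda_a$. □

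### B. Proofs of Theorems 1 and 3

Let $q=K-1$ and use the construction above, with $\varepsilon/K$ in place of $\varepsilon$. Define
$$s_a=\Theta^{q-a}\lambda_a\quad(a\le q),\qquad s_K=0.$$
For large $\Theta$, the unique winner at $hx_\sigma$ is the first $a$ with $\sigma_a=+1$, or $K$ if there is none.

*Transfer to the grid.* Rescale $V$ into $(-1,1)^{K+1}$. The points (1) become dense in this cube as $N$ grows. Only finitely many strict inequalities are involved. So, for all large $N$, we can replace the points of $V$ by distinct vertices while preserving the labels on $hX$ for every $h\in H^*$. An embedding of the grid restricts to these vertices. A small change of the biases removes any ties at the other vertices.

It remains to analyze one cube. Write $\chi_I(\sigma)=\prod_{a\in I}(-\sigma_a)$.

*Part (a).* Let $g=+1$ on class $K$ and $g=-1$ elsewhere. Give mass $e_K$ to the all-negative pattern, and spread the remaining mass uniformly over the other patterns. Then
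$$\mathbb E[g\chi_\emptyset]=-(1-2e_K),\qquad \mathbb E[g\chi_I]=e_K+\frac{1-e_K}{2^q-1}=1-2e_K\quad(I\ne\emptyset).$$
Every parity therefore has error at least $e_K$, which proves (a).

*Part (b).* Choose the class $a$ uniformly from $[K]$, and then choose $\sigma$ uniformly within that class. For $I\ne\emptyset$,
$$\mathbb E[\chi_I\mid a]=\begin{cases}0,&a<\max I,\\-1,&a=\max I,\\1,&a>\max I.\end{cases} \tag{10}$$
A sum of consecutive terms $(-1)^a$ has absolute value at most 1. Hence $|\mathbb E[(-1)^a\chi_I]|\le2/K$ for every $I$. Every parity has error at least $\frac12-\frac1K$, which proves (b).

*Part (c).* Use the same distribution. We may assume $b<K$, so all $b$ classifiers are parities on at least a fraction $1-\varepsilon$ of the cubes.

On such a cube, the joint law of their outputs given $a$ is determined by the expectations of their products. These products have the form $\pm\chi_I$, where $I$ ranges over an $\mathbb F_2$-space of dimension at most $b$. Sets with distinct maxima are linearly independent, so $\max I$ takes at most $b$ values on the nonzero elements of this space.

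By (10), the classes fall into at most $2b+1$ sets, within each of which the output law is the same. Within one such set, the conditional probabilities of correct decoding sum to at most 1. The accuracy on the cube is thus at most $(2b+1)/K$, which proves (c).

*Upper bounds.* For any direct labeling,
$$\mathbb 1[y=a]=\prod_{a'\ne a}\frac{1+\operatorname{sgn}(s_a-s_{a'})}2.$$
This is an average of $2^q$ signs of polynomials of degree at most $q$, one of which is the constant 1.

Therefore $g=2\cdot\mathbb 1[y=a]-1$ is a linear combination of such signs, with absolute coefficients summing to $3-4/2^q$. Since $\mathbb E[g^2]=1$, one of these signs or its negative has correlation at least $1/(3-4/2^q)=1-2e_K$ with $g$. Its error is at most $e_K$.

Any two-way split has the form $\sum_a\pm\mathbb 1[y=a]$, with absolute coefficients summing to at most $K$. The same argument gives error at most $\frac12-\frac1{2K}$. This completes the proof of Theorem 1. □

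For Theorem 3, append a constant coordinate and apply Theorem 4(b) for each seed. By dominated convergence, for small $\tau$ the embedding $\phi\circ h$ is parity-like with probability at least $1-\varepsilon$ over the seed and $\ell_0$. By Fubini's theorem, some fixed $\ell_0$ retains this probability over the seed. Use the scores above and the distribution of part (a) on $hX$. The expected minimum error is at least $(1-\varepsilon)^2e_K\ge e_K-\varepsilon$. □

**Remark 6.** The $\delta$-approximate sign-rank of a class is the least rank of an embedding under which every concept, for every distribution, has a linear classifier with error at most $\delta$. Consider intersections of two halfspaces on finite subsets of $\mathbb R^4$. The case $K=3$ shows that this quantity is unbounded for every $\delta<1/4$, including the exact case $\delta=0$. At $\delta=1/4$ it is at most 15, the dimension of the quadratic polynomials. By Theorem 3, the probabilistic dimension complexity of this class on $\mathbb R^4$, with Borel features and zero-one loss, is infinite below the same threshold.

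## V. SELECTIVE SAMPLING

Suppose that vertices are drawn independently from a fixed distribution. In each round, the learner predicts and may then query the label. A *linear one-vs.-all learner* fixes, before each draw, one linear classifier on $\phi$ for each class. This includes thresholded second-order predictors that insert the current vertex into the covariance matrix, as in [18], because the insertion only multiplies the scores by a positive number.

**Corollary 7.** *Take $K=3$, and the graph, labeling and distribution of Theorem 1(a). Over $T\ge2$ rounds, the class-3 classifier of every linear one-vs.-all learner on $\phi$ makes at least $(1/4-\varepsilon)T$ mistakes in expectation, even if all labels are queried. A direct learner on the rank-4 embedding makes $O(\sqrt T\log T)$ expected mistakes with $\lceil\sqrt T\rceil$ queries, with an absolute implied constant.*

*Proof.* The lower bound follows by applying Theorem 1(a) in each round, conditionally on the past.

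For the upper bound, query the first $\lceil\sqrt T\rceil$ labels and then use any consistent direct model. Its error set is a Boolean combination of boundedly many halfspaces in $\mathbb R^4$. Such sets have bounded VC dimension, so the standard realizable bound gives expected error $O(\log T/\sqrt T)$ in each later round. □

**Discussion:** The binary errors carry over to Hamming decoding. If the class-3 bit is wrong, the true class is not the unique nearest one-vs.-all codeword. With uniform tie-breaking, the multi-class error is therefore at least $1/8-\varepsilon$.

All our lower bounds concern thresholded outputs. They do not apply to decoding by the largest real-valued score, since that family of predictors contains the direct model. They are also worst-case bounds: the hard distributions have small margins, and the rank is fixed while the graph grows.

## VI. CONCLUSIONS

We determined the worst-case error of the binary problems created by one-vs.-all when the reduction may use any embedding of bounded rank. It is $1/4$ for three classes and $e_K$ for $K$ classes, even though the direct model is exact in rank $K+1$. Low-degree polynomial features attain these values. The same parity theorem gives the exact threshold for every Boolean combination of halfspaces. It also shows that constant worst-case multi-class accuracy requires $\Omega(K)$ binary outputs.

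Two questions remain. Our argument does not determine how quickly the rank must grow with the graph to achieve error below $e_K$. It also does not show whether Theorem 3 holds for random embeddings designed separately for each finite graph.
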